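\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Mn}{\ensuremath{\mathrm{M}^{\natural}}}

\title{Any Nonnegative Submodular Function is within\\
a Linear Factor of an \Mn-Concave Set Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujii and Kijima proved that every finite distributive lattice occurs as the minimizer set of an \Mn-concave set function.
Thus the lattice of minimizers cannot tell \Mn-concave functions from general submodular functions.
We ask how far this extends from the minimizers to all the function values, and determine the answer up to a constant factor.
For any nonnegative submodular function $f$ on $n$ elements, monotone or not, we construct an \Mn-concave function $g$ on the same ground set such that $f\le g\le O(n)\cdot f$.
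In general the factor cannot be less than $n-1$, and for symmetric submodular functions vanishing on the empty set the optimal factor is exactly $n-1$.
We also show that the functions given directly by bipartite matchings, which suffice for exact minimizers, achieve no bounded factor even on four elements.

\bigskip
\noindent
{\bf Keywords: }
\Mn-concave, gross substitutes, submodular, approximate minimizer, principal structure
\end{abstract}

\section{Introduction}
\subsection{Exact minimizers do not separate \Mn-concavity from submodularity}
Let $N$ be a set of $n$ elements.
We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$.
A function $f\colon 2^N\to\mathbb{R}$ is {\em submodular} when $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq N$.
A function $g\colon 2^N\to\mathbb{R}$ is {\em \Mn-concave} when
\begin{equation}\label{eq:exchange}
\begin{split}
g(X)+g(Y)\le\max\Bigl\{&g(X-i)+g(Y+i),\\
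&\max_{j\in Y\setminus X}\bigl(g(X-i+j)+g(Y+i-j)\bigr)\Bigr\}
\end{split}
\end{equation}
for all $X,Y\subseteq N$ and $i\in X\setminus Y$.
The \Mn-concave set functions form a proper subclass of the submodular ones~\cite{MurotaB}, and they are known in economics as gross substitutes~\cite{FY03}.

A basic example comes from a bipartite graph with vertex classes $N$ and $V$ and real edge weights.
Let $h(X)$ be the largest weight of a matching whose set of end vertices in $N$ is exactly $X$, and $-\infty$ if there is none.
We call $h$ an {\em assignment function}.
It satisfies \eqref{eq:exchange} whenever $h(X)$ and $h(Y)$ are finite (see \cite{Murota16} and \cite[Proposition~2.2]{FK19}).

The minimizers of a submodular function are closed under union and intersection.
By Birkhoff's theorem~\cite{Birkhoff37}, the lattice they form is isomorphic to the lattice of ideals of a poset.
Fujii and Kijima showed that \Mn-concavity imposes no further restriction on it.

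\begin{theorem}[Fujii and Kijima \cite{FK19}]\label{thm:FK}
For any partial order on $N$, some finite-valued assignment function is zero on the ideals and positive on all the other subsets of $N$.
\end{theorem}

\subsection{Reproducing the other values costs a linear factor}
Theorem~\ref{thm:FK} controls only whether a value is zero or positive.
We would like to control its size as well.
For a nonnegative function $f$, we say that $g$ {\em $\alpha$-approximates} $f$ if
\begin{equation}\label{eq:approx}
f(X)\le g(X)\le\alpha f(X)\qquad\text{for all $X\subseteq N$}.
\end{equation}
Suppose that $f$ is normalized so that $\min f=0$.
Then \eqref{eq:approx} says that $f$ and $g$ have the same minimizers, and also that every set has the same optimality gap for $f$ and for $g$, up to the factor $\alpha$.
Let $\alpha(n)$ be the infimum of those $\alpha$ for which every nonnegative submodular function on $n$ elements is $\alpha$-approximated by an \Mn-concave function.

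We begin with two lower bounds.
A standard submodular function vanishing exactly on the ideals of a poset is
\begin{equation}\label{eq:standard}
f(X)=|\{j\in N\setminus X: j\prec i\text{ for some }i\in X\}|.
\end{equation}
It is observed in \cite[Proposition~1.3]{FK19} that \eqref{eq:standard} violates \eqref{eq:exchange} for a poset on three elements.
The same exchange, applied to a larger poset, gives a linear gap.

\begin{proposition}\label{prop:star}
Let $n\ge2$ and $c\in N$, and let $f$ be given by \eqref{eq:standard} for the poset whose only strict relations are $j\prec c$ for $j\in N-c$.
If an \Mn-concave function $\alpha$-approximates $f$, then $\alpha\ge n-1$.
\end{proposition}
\begin{proof}
Let $g$ be such a function.
Taking $X=\{c\}$, $Y=N-c$ and $i=c$ in \eqref{eq:exchange}, we get
\begin{equation}\label{eq:star}
g(\{c\})+g(N-c)\le\max\Bigl\{g(\emptyset)+g(N),\ \max_{j\ne c}\bigl(g(\{j\})+g(N-j)\bigr)\Bigr\}.
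\end{equation}
The left-hand side is at least $f(\{c\})=n-1$.
The right-hand side is at most $\alpha$, because $f(\emptyset)=f(N)=f(\{j\})=0$ and $f(N-j)=1$ for $j\neq c$.
\end{proof}

The positive values of $f$ may range over arbitrarily many orders of magnitude, so it is not clear that $\alpha(n)$ is finite.
For the class of functions used in Theorem~\ref{thm:FK}, the corresponding factor is in fact infinite.

\begin{proposition}\label{prop:assignment}
Let $N=\{1,2,3,4\}$ and $R>0$.
Consider the digraph with arcs $(1,2),(3,4)$ of capacity $R$ and arcs $(2,4),(4,2)$ of capacity $1$, and let $f(X)$ be the total capacity of the arcs leaving $X$.
If an assignment function $\alpha$-approximates the submodular function $f$, then $\alpha\ge(R+1)/3$.
\end{proposition}
\begin{proof}
Let $h$ be such a function.
For each $i\in N$ fix a heaviest edge $\{i,v_i\}$ of the bipartite graph.
Let $\delta_i\in[0,\infty]$ be the amount by which its weight exceeds the largest weight of another edge at $i$.
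Put $\Delta_{ij}=h(\{i\})+h(\{j\})-h(\{i,j\})$.
If $v_i\ne v_j$, then $\Delta_{ij}=0$.
If $v_i=v_j$, then one of $i$ and $j$ has to use another edge, and $\Delta_{ij}=\min\{\delta_i,\delta_j\}$.

Since $f(\{1\})=R$ and $f(\{2\})=f(\{1,2\})=1$, we have $\delta_2\ge\Delta_{12}\ge R+1-\alpha$.
Likewise $\delta_4\ge R+1-\alpha$.
Since $f(\{2\})=f(\{4\})=1$ and $f(\{2,4\})=0$, we have $2\le\Delta_{24}\le2\alpha$.
Hence $v_2=v_4$, and $2\alpha\ge\min\{\delta_2,\delta_4\}\ge R+1-\alpha$.
\end{proof}

Our main result is a construction matching Proposition~\ref{prop:star} up to a constant factor (Theorem~\ref{thm:main}).
It shows that
\[
\alpha(n)=\Theta(n).
\]
Thus Theorem~\ref{thm:FK} has a quantitative version for all nonnegative submodular functions, and the function \eqref{eq:standard} is essentially a worst case for it.
For symmetric submodular functions with $f(\emptyset)=0$, we show that the optimal factor is exactly $n-1$ (Theorem~\ref{thm:sym}).

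Two earlier works are close to this question.
Dobzinski, Feige, Feldman and Paes Leme~\cite{DFFP21} studied approximation by gross substitutes for normalized {\em monotone} functions.
For submodular functions of that kind they obtained a lower bound of $\Omega(\log n/\log\log n)$ and an upper bound of $\widetilde O(\sqrt n)$.
By Proposition~\ref{prop:star}, their upper bound fails without monotonicity.
Devanur, Dughmi, Schwartz, Sharma and Singh~\cite{DDSSS13} proved that a nonnegative submodular function with $f(\emptyset)=f(N)=0$ is $(n^2/4)$-approximated by a directed cut function, and that this is tight.
Cut functions need not be \Mn-concave; the function in Proposition~\ref{prop:star} is an example.
We are not aware of an earlier finite upper bound on $\alpha(n)$ for general $n$.

\section{\Mn-concave functions within a factor $O(n)$}
We prove the following.

\begin{theorem}\label{thm:main}
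For any nonnegative submodular function $f\colon2^N\to\mathbb{R}$ with $|N|=n$, there is an \Mn-concave function $g\colon 2^N\to\mathbb{R}$ such that
\[
f(X)\le g(X)\le 2^{17}(n+2)\,f(X)\qquad\text{for all $X\subseteq N$}.
\]
If $f$ is rational-valued and given by a value oracle, then $g$ can be constructed and evaluated in time polynomial in $n$ and the maximum encoding length of a value of $f$.
\end{theorem}

In view of Proposition~\ref{prop:assignment}, we connect several bipartite graphs in series.
A {\em layer} is a set $E\subseteq N\times N$ containing all the loops $(i,i)$, together with weights $w\colon E\to\mathbb{R}$.
A {\em move} from $Y\subseteq N$ in this layer is an injection $\varphi\colon Y\to N$ with $(i,\varphi(i))\in E$ for all $i\in Y$.
It leads to the set $\varphi(Y)$, and its {\em gain} is $\sum_{i\in Y}w(i,\varphi(i))$.
Given a finite sequence of layers, a {\em run} from $X$ starts at $X$ and makes one move in each layer in turn.
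The next fact is a special case of the transformation of \Mn-concave functions by networks.
The Appendix derives it from assignment functions.

\begin{proposition}[cf.\ \cite{MurotaB}]\label{prop:layers}
For any finite sequence of layers, the maximum total gain of a run from $X$ is an \Mn-concave function of $X$.
It can be evaluated by one weighted bipartite matching computation on $O(nm)$ vertices, where $m$ is the number of layers.
\end{proposition}

For example, the function $f_0$ of \cite{FK19} has a single layer, with weight $0$ on the loops and weight $1$ on the pairs $(i,j)$ with $j\prec i$.

The plan is to extract from $f$ arcs of weights $2^k$, $k\in\mathbb{Z}$, such that the arcs leaving any $X$ contain a matching of weight $\Omega(f(X)/n)$.
A run can collect this weight.
The difficulty is that an element which has left $X$, and the vacancy it leaves behind, can go on gaining in later layers.
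We therefore divide the arcs into levels, and select them so that the number of disjoint arcs of level $l$ leaving $X$ obeys a bound that decays exponentially in $l$.
Using the arcs of high level early keeps the gain of every run within $O(f(X))$.

Until Section~\ref{sec:finish}, we assume that $f$ is nonnegative and submodular, and that $f(\emptyset)=f(N)=0$.
Nonnegativity and submodularity give
\begin{equation}\label{eq:subadd}
\max\{f(Y\cup Z),\,f(Y\cap Z)\}\le f(Y)+f(Z).
\end{equation}

\subsection{A poset for each scale}
Fix an integer $k$, called the {\em scale}.
For $j\in N$, let $A_j^k$ be the unique maximal minimizer of $f(Y)-2^k|Y|$ over $Y\subseteq N-j$.
Up to complementation, these sets form Fujishige's principal structure~\cite{Fujishige80} of this submodular function, and the next lemma is its basic property.

\begin{lemma}\label{lem:order}
We have $i\notin A_j^k$ if and only if $A_j^k\subseteq A_i^k$.
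\end{lemma}
\begin{proof}
The ``if'' part holds because $i\notin A_i^k$.
Suppose $i\notin A_j^k$, and write $\psi(Y)=f(Y)-2^k|Y|$.
As $A_i^k\cap A_j^k$ avoids $j$, we have $\psi(A_i^k\cap A_j^k)\ge\psi(A_j^k)$.
Submodularity then gives $\psi(A_i^k\cup A_j^k)\le\psi(A_i^k)$.
The union avoids $i$, so it equals $A_i^k$ by maximality.
\end{proof}

Partition $N$ into {\em classes} of elements $j$ having the same set $A_j^k$, and list the classes in nondecreasing order of $|A_j^k|$.
Let $c^k(j)$ be the position of the class of $j$ in the list.
By Lemma~\ref{lem:order},
\begin{equation}\label{eq:down}
c^k(j)=c^k(i)\ \Longrightarrow\ i\notin A_j^k\ \Longrightarrow\ c^k(j)\le c^k(i).
\end{equation}

We assign depths to the classes by recursive bisection, a standard device for classifying the arcs of an acyclic digraph (cf.~\cite{Valiant77}).
Choose a class such that the sublist before it and the sublist after it each contain at most half of the elements, and give it depth $0$.
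Treat each nonempty sublist in the same way to obtain the classes of depth $1$, and so on.
This has two properties.
\begin{itemize}
\item[(D1)] Consecutive classes, all of depth at least $l$, contain at most $2^{-l}n$ elements in total.
\item[(D2)] Between two distinct classes of the same depth lies a class of smaller depth.
\end{itemize}
For $i\notin A_j^k$, the {\em level} $\ell^k(i,j)$ is the minimum depth of the classes at positions $c^k(j),\dots,c^k(i)$.
Define the {\em price}
\[
p^k(i,j)=2^k\,(3/2)^{\ell^k(i,j)}.
\]
We now solve a second minimization problem, which uses the order found by the first.
Let $B_j^k$ be the maximal minimizer of
\[
f(Y)-\sum_{i\in Y\setminus A_j^k}p^k(i,j)\qquad\text{over } A_j^k\subseteq Y\subseteq N-j.
\]

\begin{lemma}\label{lem:price}
We have $f(B_j^k)\le3n\,2^k$.
Moreover, any $Z\subseteq N-j$ satisfies
\begin{align}
f(Z)-f(Z\cap A_j^k)&\ge 2^k\,|Z\setminus A_j^k|,\label{eq:priceA}\\
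f(Z)-f(Z\cap B_j^k)&\ge\sum_{i\in Z\setminus B_j^k}p^k(i,j).\label{eq:priceB}
\end{align}
\end{lemma}
\begin{proof}
Comparing $A_j^k$ with $\emptyset$ gives $f(A_j^k)\le n2^k$.
By (D1), at most $2^{-l}n$ elements $i\notin A_j^k$ have $\ell^k(i,j)\ge l$.
Therefore
\[
\sum_{i\notin A_j^k}p^k(i,j)\le n2^k\Bigl(1+\sum_{l\ge1}\bigl((3/2)^l-(3/2)^{l-1}\bigr)2^{-l}\Bigr)=2n\,2^k.
\]
Comparing $B_j^k$ with $A_j^k$ now gives $f(B_j^k)\le3n\,2^k$.

By submodularity, $f(Z)-f(Z\cap B_j^k)\ge f(Z\cup B_j^k)-f(B_j^k)$.
The set $Z\cup B_j^k$ is feasible in the problem defining $B_j^k$, and \eqref{eq:priceB} follows.
The proof of \eqref{eq:priceA} is the same.
\end{proof}

\subsection{The arcs leaving a set}
Define three sets of arcs by
\begin{align*}
D^k&=\{(i,j): i\ne j,\ i\notin B_j^k\},\\
H^k&=\{(i,j): i\ne j,\ c^k(i)=c^k(j)\},\\
D^{k,l}&=\{(i,j)\in D^k\setminus H^k:\ell^k(i,j)=l\}.
\end{align*}
By (D1), only the levels $0\le l\le\log_2n$ occur.

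\begin{lemma}\label{lem:short}
The digraph $(N,D^{k,l})$ is acyclic, and has no directed path with three arcs.
\end{lemma}
\begin{proof}
By \eqref{eq:down}, the position strictly decreases along each arc.
Suppose that a path visits positions $t_1>t_2>t_3>t_4$.
Each of the disjoint intervals $[t_4,t_3]$ and $[t_2,t_1]$ contains a class of depth $l$, while $[t_4,t_1]$ contains no class of smaller depth.
This contradicts (D2).
\end{proof}

An arc $(i,j)$ {\em leaves} $X$ if $i\in X$ and $j\notin X$.
For a set $D$ of arcs, let $\nu(D,X)$ be the maximum number of vertex-disjoint arcs of $D$ leaving $X$.
The following estimate is the key to the upper bound.

\begin{lemma}\label{lem:few}
For any finite $K\subseteq\mathbb{Z}$, any $X\subseteq N$ and any $l\ge0$,
\begin{align}
\sum_{k\in K}2^k\,\nu(H^k,X)&\le2f(X),\label{eq:fewH}\\
\sum_{k\in K}2^k\,\nu(D^{k,l},X)&\le2(l+1)(2/3)^l f(X).\label{eq:fewD}
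\end{align}
\end{lemma}
\begin{proof}
We first prove \eqref{eq:fewD}.
Let $U_k$ be the set of tails of the arcs of $D^{k,l}$ leaving $X$, so that $\nu(D^{k,l},X)\le|U_k|$.
Let $K'$ consist of the members of $K$ in one residue class modulo $l+1$.
List the sets $B_j^k$ with $k\in K'$ and $j\notin X$ in decreasing order of $k$, and for equal $k$ in nonincreasing order of $c^k(j)$.
Starting from $Z=X$, intersect $Z$ with these sets one after another.
When $B_j^k$ removes an element $i$ from $Z$, put $\pi(i)=p^k(i,j)$.
Put $\pi(i)=0$ if $i$ is never removed.
Summing \eqref{eq:priceB} over the list and using $f\ge0$, we obtain
\[
\sum_{i\in X}\pi(i)\le f(X).
\]

We claim that $\pi(i)\ge2^k(3/2)^l$ whenever $k\in K'$ and $i\in U_k$.
Take $j\notin X$ with $(i,j)\in D^{k,l}$.
Since $i\notin B_j^k$, the element $i$ is removed by some $B_{j'}^{k'}$ listed no later than $B_j^k$.
If $k'>k$, then $\pi(i)\ge2^{k'}\ge2^{k+l+1}$, which suffices.
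If $k'=k$, then $c^k(j)\le c^k(j')\le c^k(i)$, by the order of the list and by \eqref{eq:down}.
Hence $\ell^k(i,j')\ge\ell^k(i,j)=l$, and the claim follows.

A sum of distinct powers of two is at most twice its largest term.
Thus
\[
\sum_{k\in K'}2^k|U_k|=\sum_{i\in X}\ \sum_{k\in K':\,i\in U_k}2^k\le2(2/3)^l\sum_{i\in X}\pi(i)\le2(2/3)^lf(X).
\]
Adding over the $l+1$ residue classes gives \eqref{eq:fewD}.

For \eqref{eq:fewH}, intersect $X$ with the sets $A_j^k$ for $k\in K$ and $j\notin X$, in decreasing order of $k$, and put $\pi(i)=2^k$ when $A_j^k$ removes $i$.
By \eqref{eq:priceA}, again $\sum_{i\in X}\pi(i)\le f(X)$.
If $(i,j)\in H^k$ leaves $X$, then $i\notin A_j^k$ by \eqref{eq:down}, and so $\pi(i)\ge2^k$.
The same summation gives \eqref{eq:fewH}.
\end{proof}

We also need the mirror image of the construction.
Apply it to the function $Y\mapsto f(N\setminus Y)$, and reverse all the arcs obtained.
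Denote the resulting sets by $\widetilde D^k$, $\widetilde H^k$ and $\widetilde D^{k,l}$.
An arc leaves $N\setminus X$ exactly when its reverse leaves $X$.
Hence Lemmas~\ref{lem:short} and~\ref{lem:few} hold for these sets as well, with the same right-hand sides.

For disjoint $S,T\subseteq N$, define
\[
F(S,T)=\min\{f(Y):S\subseteq Y\subseteq N\setminus T\}.
\]
The values of $F$ on pairs of singletons are the arc capacities used in \cite{DDSSS13}.
By Lemma~\ref{lem:price} and its mirror image, for $j\notin S$ and $i\notin T$ we have
\begin{equation}\label{eq:stars}
\begin{aligned}
F(S,\{j\})&\le3n\,2^k&&\text{if $D^k$ has no arc from $S$ to $j$},\\
F(\{i\},T)&\le3n\,2^k&&\text{if $\widetilde D^k$ has no arc from $i$ to $T$}.
\end{aligned}
\end{equation}
Call a pair $(i,j)$ {\em active} if it belongs to $D^k\cup\widetilde D^k$ for some $k$.
By \eqref{eq:priceB} and its mirror image, every such $k$ satisfies $2^k\le F(\{i\},\{j\})$.
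So there is a largest one, which we denote by $k(i,j)$.
Applying \eqref{eq:stars} at the next scale, we get
\begin{equation}\label{eq:window}
2^{k(i,j)}\le F(\{i\},\{j\})\le6n\,2^{k(i,j)}.
\end{equation}

\begin{lemma}\label{lem:many}
For any $X\subseteq N$, there is a set $M$ of vertex-disjoint active pairs leaving $X$ such that
\[
f(X)\le12n\sum_{(i,j)\in M}2^{k(i,j)}.
\]
\end{lemma}
\begin{proof}
For disjoint $S,T$ and for $i\in S$, $j\in T$, we have
\begin{equation}\label{eq:peel}
F(S,T)\le F(S-i,T-j)+F(\{i\},T)+F(S,\{j\}).
\end{equation}
Indeed, let $Y_1,Y_2,Y_3$ attain the three terms on the right.
Then $(Y_1\cup Y_2)\cap Y_3$ contains $S$ and avoids $T$, and \eqref{eq:subadd} applies.

Start with $S=X$ and $T=N\setminus X$, so that $F(S,T)=f(X)$.
While $S\times T$ contains an active pair, choose one with the largest $k(i,j)$, put it into $M$, and delete $i$ from $S$ and $j$ from $T$.
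Just before the deletion, \eqref{eq:stars} applies at scale $k(i,j)+1$.
So, by \eqref{eq:peel}, the deletion decreases $F(S,T)$ by at most $12n\,2^{k(i,j)}$.

At the end, $S\times T$ contains no active pair.
For every $k$, the set $\bigcap_{j\in T}B_j^k$, read as $N$ when $T=\emptyset$, then contains $S$ and avoids $T$.
Its value is at most $3n^22^k$ by \eqref{eq:subadd}.
Letting $k\to-\infty$ shows that the final value of $F(S,T)$ is zero.
\end{proof}

\subsection{A layered \Mn-concave set function}
Let $K=\{k(i,j):(i,j)\text{ is active}\}$, so that $|K|\le n^2$.
For each $k\in K$ we create the following {\em steps}, each consisting of one or two layers.
A step has a set of arcs, a {\em weight} $2^k$, and a {\em priority}.
\begin{itemize}
\item
For each level $l$ there are two {\em shift steps}, with arc sets $D^{k,l}$ and $\widetilde D^{k,l}$, and priority $2^k(9/8)^l$.
A shift step is one layer, consisting of its arcs with weight $2^k$ and the loops with weight $0$.
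\item
There are two {\em pool steps}, with arc sets $H^k$ and $\widetilde H^k$, and priority $2^k$.
In each class $C$ of the corresponding partition, let $\sigma(j)=1$ for $\lfloor|C|/2\rfloor$ elements, $\sigma(j)=-1$ for another $\lfloor|C|/2\rfloor$ elements, and $\sigma(j)=0$ for the remaining element, if any.
A pool step is two layers, both consisting of all the pairs $(i,j)$ within a class, loops included.
The weight of $(i,j)$ is $2^k\sigma(j)$ in the first layer and $0$ in the second.
\end{itemize}
Arrange all the steps in nonincreasing order of priority, breaking ties arbitrarily.
Let $g_0(X)$ be the maximum total gain of a run from $X$ through the resulting layers.
By Proposition~\ref{prop:layers}, $g_0$ is \Mn-concave.

\begin{lemma}\label{lem:step}
Consider a step with arc set $D$ and weight $\theta$, started at a set $Y$.
\begin{itemize}
\item[{\rm(a)}]
Let $M\subseteq D$ consist of vertex-disjoint arcs leaving $Y$.
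Then the step can be performed with gain at least $\theta|M|$, ending at a set that differs from $Y$ only at end vertices of $M$.
\item[{\rm(b)}]
Let $|X|=|Y|$.
If the step is performed with gain $G$ and ends at $Y'$, then
\[
|Y'\setminus X|\le|Y\setminus X|+\nu(D,X)
\quad\text{and}\quad
G\le4\theta\bigl(|Y\setminus X|+\nu(D,X)\bigr).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The largest sum of $\sigma$ over $y$ elements of a class $C$ is $\min\{y,|C|-y\}$.
Hence the maximum gain of a pool step from $Y$ is
\begin{equation}\label{eq:pool}
\theta\sum_C\min\{|C\cap Y|,|C\setminus Y|\}=\theta\,\nu(D,Y).
\end{equation}
The second layer can take the set back to $Y$, which proves (a) for a pool step.
For a shift step, use the arcs of $M$, and loops elsewhere.

For (b), the step defines a bijection $\varphi\colon Y\to Y'$ such that each $(i,\varphi(i))$ is a loop or an arc of $D$.
Those leaving $X$ are vertex-disjoint, which gives the first inequality.
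For a pool step, \eqref{eq:pool} yields
\[
G\le\theta\,\nu(D,Y)\le\theta\bigl(\nu(D,X)+2|Y\setminus X|\bigr),
\]
because $X$ and $Y$ differ in $2|Y\setminus X|$ elements, and changing one element changes $\nu(D,\cdot)$ by at most one.
For a shift step, Lemma~\ref{lem:short} shows that the non-loop arcs $(i,\varphi(i))$ form vertex-disjoint paths with at most two arcs each.
The first vertex of each path lies in $Y\setminus Y'$.
Therefore
\[
G\le2\theta|Y\setminus Y'|\le2\theta\bigl(|Y\setminus X|+|X\setminus Y'|\bigr).
\]
Since $|X\setminus Y'|=|Y'\setminus X|$, the second inequality follows from the first.
\end{proof}

\begin{lemma}\label{lem:sandwich}
For any $X\subseteq N$, we have $\dfrac{f(X)}{12n}\le g_0(X)\le10880\,f(X)$.
\end{lemma}
\begin{proof}
Take $M$ as in Lemma~\ref{lem:many}.
Assign each $(i,j)\in M$ to one step of weight $2^{k(i,j)}$ whose arc set contains it.
Perform the steps in order, applying Lemma~\ref{lem:step}(a) to the pairs assigned to each.
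As the pairs are vertex-disjoint, each of them still leaves the current set when its step is reached.
This run gains at least $\sum_{(i,j)\in M}2^{k(i,j)}\ge f(X)/(12n)$.

Next, consider any run from $X$.
Let the $t$-th step have arc set $D_t$, weight $\theta_t$ and priority $\lambda_t$, and write $\nu_t=\nu(D_t,X)$.
By Lemma~\ref{lem:step}(b) and induction, the set reached after $t$ steps has at most $\sum_{s\le t}\nu_s$ elements outside $X$, and the $t$-th step gains at most $4\theta_t\sum_{s\le t}\nu_s$.
Hence
\begin{equation}\label{eq:total}
g_0(X)\le4\sum_s\nu_s\sum_{t\ge s}\theta_t.
\end{equation}

Every step $t\ge s$ has priority at most $\lambda_s$.
Among these steps, those with arc sets $D^{k,l}$ for a fixed $l$ have weights that are distinct powers of two, each at most $(8/9)^l\lambda_s$.
Their total weight is thus at most $2(8/9)^l\lambda_s$.
Similarly, those with arc sets $H^k$ have total weight at most $2\lambda_s$.
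Counting the mirror images as well, we get
\[
\sum_{t\ge s}\theta_t\le2\Bigl(2+2\sum_{l\ge0}(8/9)^l\Bigr)\lambda_s=40\lambda_s.
\]
On the other hand, Lemma~\ref{lem:few} and $(9/8)(2/3)=3/4$ give
\[
\sum_s\lambda_s\nu_s\le2\Bigl(2+2\sum_{l\ge0}(l+1)(3/4)^l\Bigr)f(X)=68f(X).
\]
By \eqref{eq:total}, $g_0(X)\le4\cdot40\cdot68\,f(X)=10880\,f(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}
Suppose first that $f(\emptyset)=f(N)=0$.
Since $12\cdot10880<2^{17}$, Lemma~\ref{lem:sandwich} shows that the \Mn-concave function $12n\,g_0$ lies between $f$ and $2^{17}nf$.

For a general nonnegative submodular $f$, add two new elements to form $\widehat N=N+a+b$.
Put $\widehat f(\emptyset)=\widehat f(\widehat N)=0$, and $\widehat f(Y)=f(Y\cap N)$ for all other $Y\subseteq\widehat N$.
The submodular inequality needs checking only for incomparable sets, and these differ from $\emptyset$ and $\widehat N$.
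So lowering the values at $\emptyset$ and $\widehat N$ preserves it, and $\widehat f$ is submodular.
Let $\widehat g$ be the function obtained above for $\widehat f$, and put $g(X)=\widehat g(X+a)$ for $X\subseteq N$.
Then $g$ inherits \eqref{eq:exchange} from $\widehat g$.
The required bounds hold because $\widehat f(X+a)=f(X)$.

It remains to check the running time of the construction of $g_0$.
A submodular function can be minimized in polynomial time~\cite{Schrijver00,IFF01}, and hence its maximal minimizer can be found in polynomial time.
So we can compute all the values $F(\{i\},\{j\})$, and all the arc sets of any one scale, with ties broken by a fixed rule.
By \eqref{eq:stars} and \eqref{eq:window}, a pair $(i,j)$ is active exactly when $F(\{i\},\{j\})>0$, and then there are only $O(\log n)$ candidates for $k(i,j)$.
Thus it suffices to examine $O(n^2\log n)$ scales.
The function $g_0$ has $O(n^2\log n)$ layers, and it is evaluated by Proposition~\ref{prop:layers}.
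\qed

\section{The exact factor for symmetric functions}
A function $f$ is {\em symmetric} if $f(X)=f(N\setminus X)$ for all $X$.
A symmetric submodular function with $f(\emptyset)=0$ is nonnegative.
For this class, a simpler construction gives the exact answer.

\begin{theorem}\label{thm:sym}
Let $n\ge2$.
Any symmetric submodular function on $n$ elements with $f(\emptyset)=0$ is $(n-1)$-approximated by an \Mn-concave function.
No smaller factor works for all such functions.
\end{theorem}

We use two known facts.
First, for such an $f$ there is a tree $T$ on $N$, namely a Gomory--Hu tree, such that
\begin{equation}\label{eq:GH}
f(X)\le\sum_{\{i,j\}\in T:\ i\in X,\ j\notin X}F(\{i\},\{j\})\qquad\text{for all $X\subseteq N$};
\end{equation}
see \cite[Section~3]{DDSSS13}.
Second, if $\mathcal{L}$ is a laminar family and each $\phi_C$ is concave on $\{0,\dots,|C|\}$, then $X\mapsto\sum_{C\in\mathcal{L}}\phi_C(|X\cap C|)$ is \Mn-concave~\cite{MurotaB}.

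\begin{proof}[Proof of Theorem~\ref{thm:sym}]
For $t>0$, call $i$ and $j$ equivalent if no set $Y$ with $f(Y)<t$ contains exactly one of them.
For $i\ne j$ this means $F(\{i\},\{j\})\ge t$.
Let $\Pi_t$ be the partition into equivalence classes.
The partitions become finer as $t$ increases, so all their parts together form a laminar family.
Say that $X$ {\em splits} $C$ if $0<|X\cap C|<|C|$, and define
\[
g(X)=\int_0^\infty\ \sum_{C\in\Pi_t:\ X\text{ splits }C}(|C|-1)\ dt.
\]
If $t>f(X)$, then $X$ splits no part of $\Pi_t$.
The integrand is always at most $n-1$, and so $g(X)\le(n-1)f(X)$.
The sequence $0,1,\dots,1,0$ is concave, and hence $g$ is \Mn-concave by the second fact.

The right-hand side of \eqref{eq:GH} is the integral over $t>0$ of the number of edges $\{i,j\}$ of $T$ that are cut by $X$ and have $F(\{i\},\{j\})\ge t$.
Each such edge lies inside a part of $\Pi_t$ split by $X$.
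A part $C$ contains at most $|C|-1$ edges of $T$.
Therefore $f(X)\le g(X)$.

For the lower bound, let $f$ be the cut function of the undirected star with center $c$ and unit capacities, and let $g$ be an \Mn-concave function that $\alpha$-approximates it.
The left-hand side of \eqref{eq:star} is at least $2(n-1)$, and the right-hand side is at most $2\alpha$.
\end{proof}

\section{Concluding Remarks}
The optimal factor for approximating nonnegative submodular functions on $n$ elements by \Mn-concave functions satisfies $n-1\le\alpha(n)\le2^{17}(n+2)$.
In particular, for any submodular $f$, an \Mn-concave function on the same ground set has the same minimizers and reproduces every gap $f(X)-\min f$ within a factor $O(n)$.
We have not tried to optimize the constant.
We do not know whether the exact value $n-1$ of the symmetric case holds in general.

\appendix
\section{Proof of Proposition~\ref{prop:layers}}
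\begin{proof}
Let the layers be $(E_1,w_1),\dots,(E_m,w_m)$, and let $g(X)$ be the maximum total gain of a run from $X$.
It is finite, since the loops give a run.
If $m=0$ then $g\equiv0$, so assume $m\ge1$.

Form a bipartite graph with left vertices $u_i^t$ for $0\le t<m$ and right vertices $v_i^t$ for $0<t\le m$, where $i\in N$.
Call the vertices with $0<t<m$ {\em inner}.
For each $(i,j)\in E_t$, add a {\em transfer edge} $\{u_i^{t-1},v_j^t\}$ of weight $w_t(i,j)$.
For $0<t<m$, add the edges $\{u_i^t,v_i^t\}$ of weight $0$.
Let $U_X$ consist of all the inner left vertices and the vertices $u_i^0$ with $i\in X$.

Consider a matching that covers exactly $U_X$ on the left and covers all the inner right vertices.
For $0<t<m$, it covers $u_i^t$ by a transfer edge if and only if it covers $v_i^t$ by a transfer edge.
Hence these matchings correspond to the runs from $X$, and the weight of a matching is the total gain of its run.

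Let $R$ exceed the sum of the absolute values of all the edge weights, and add $R$ to the weight of every edge at an inner right vertex.
A heaviest matching covering exactly $U_X$ on the left now covers all the inner right vertices.
So the assignment function $h$ of the new graph satisfies
\[
h(U_X)=g(X)+(m-1)nR.
\]
The sets $U_X$ and $U_Y$ differ only in vertices $u_i^0$.
Thus \eqref{eq:exchange} for $h$ at $U_X$ and $U_Y$ is exactly \eqref{eq:exchange} for $g$ at $X$ and $Y$.
\end{proof}

\end{document}
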